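# The Cost of Conditioning on Binary Treatments in the Potential Outcomes Calculus

Claude

*Autonomous unpublished manuscript*

## Abstract

The potential outcomes calculus of Malinsky, Shpitser and Richardson identifies conditional path-specific effects by formulas that divide by polynomially many distributions. Its notation also describes subpopulations defined by the treatments that units would naturally receive. We show that the polynomial bound cannot be extended to these subpopulations when treatments are binary. We fix finite state spaces and a positive observed distribution. Derivations may add, subtract, multiply and reuse results freely, and may divide by conditional probabilities of potential outcomes under node or edge interventions. We construct a graph on $n$ binary variables in which the outcome probability under treatment among the untreated is identified, but every such derivation divides by at least $2^{\sqrt n-O(\log n)}$ different distributions. Conversely, every identified conditional probability under an intervention on all edges leaving a set of treatments has a derivation that divides by $2^{O(\sqrt n)}$ distributions. The worst case is therefore $2^{\Theta(\sqrt n)}$.

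## 1 Introduction

Malinsky, Shpitser and Richardson [6] restate the do-calculus for potential outcomes and use it to extend the conditional identification algorithm of [10] to path-specific effects. Their algorithm applies one rule repeatedly, identifies one kernel per district, and normalizes. The result divides by polynomially many distributions.

Their notation goes further than their completeness theorem, because it keeps the *natural value* of a treatment as a random variable after intervention. Conditioning on natural values gives effects on the treated or untreated. It also gives the measures used in algorithmic fairness to study discrimination within a protected group [19].

There are identification algorithms for such quantities [1, 7, 11, 12], but their criteria do not use the state spaces. Shpitser and Pearl [11] note that a binary treatment allows one more step:

$$p(Y(1)=y,\,A=0)=p(Y(1)=y)-p(Y=y,\,A=1).\tag{1}$$

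Since treatments are often binary, one might hope to add this step to the calculus and keep derivations short.

We show that this is impossible. We count only the different distributions by which a derivation divides, and leave all other arithmetic free. Theorem 1 gives an identified query with $k$ binary treatments and $k^2+4k+1$ variables that needs at least $(2^k-1)/k$ divisor distributions. Applying (1) to each treatment in turn gives $2^k$ terms, which suggests that the worst case is exponential in the number $n$ of variables. It is not: Theorem 2 shows that the terms can always share $2^{O(\sqrt n)}$ divisor distributions.

Earlier limits on identification concern other questions. Deciding non-identifiability is NP-hard under context-specific independence [16], and the do-calculus is incomplete when only several margins are observed [4]. Here there is one joint distribution and an ordinary causal graph, and the lower bound needs no complexity assumption. The expressions returned by the ID algorithm are studied in [5], whereas our lower bound is not tied to an algorithm. Witter et al. [18] also meet exponentially many interventional queries, in computing do-Shapley values, and reduce their identifiability to that of single interventions.

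We first fix notation and define the cost of a derivation. We then introduce polynomial coordinates for the causal model, prove the lower bound, and prove the upper bound. One auxiliary proposition is proved in the Supplement.

## 2 Potential Outcomes, Edge Interventions and Graphs

Let $\mathcal G$ be an acyclic directed mixed graph on a set $V$ of $n$ vertices. Each vertex $i$ has a fixed finite state space $\mathfrak X_i$ with at least two elements, one of which is called $0$. We write $\mathrm{pa}(C)$ for the set of all parents of vertices in $C$, including parents inside $C$.

A *causal model* has a hidden variable $H_e$ for each bidirected edge $e$ and a disturbance $\epsilon_i$ for each vertex, all mutually independent. For each *input* $x\in\mathfrak X_{\mathrm{pa}(i)}$, the potential outcome $V_i(x)$ is a function of $x$, $\epsilon_i$ and the $H_e$ with $e\ni i$. A quantity is *identified* if it is a function of the observed distribution $p(V)$, over all models in which it is defined and $p(V)>0$.

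An *edge intervention* $\mathbf a$ [13] assigns a value in $\mathfrak X_i$ to each edge $i\to j$ in some set $E$. Vertex $j$ reads that value in place of $V_i$, and recursive substitution defines responses $V_i(\mathbf a)$ for all $i$. A *query* is a probability

$$\psi=p(Y(\mathbf a)=y\mid W(\mathbf a)=w),$$

where $Y$ and $W$ are disjoint and $E$ consists of all edges leaving a set $A$ of *treatments*. This is how [6], following [8], represents edge-consistent path-specific effects on an extended graph. We allow $Y$ and $W$ to contain treatments, whose responses are their natural values.

A vertex set is *connected* if it is connected by its own bidirected edges. The *districts* of $C$ are its maximal connected subsets. A subset $C'$ is *ancestral* in $C$ if $\mathrm{pa}(C')\cap C\subseteq C'$. For $v\in\mathfrak X_V$ define the kernel

$$Q_C(v)=p\big(V_i(v_{\mathrm{pa}(i)})=v_i\text{ for all }i\in C\big).$$

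It is the probability of $v_C$ when $V\setminus C$ is set to its values in $v$. We have $Q_V=p$ and $Q_C\ge p$. The kernels satisfy the identities of Tian and Pearl [14]:

$$Q_C=Q_{C'}\,Q_{C\setminus C'}\quad\text{if $C'$ is a union of districts of $C$},\tag{2}$$

$$Q_{C'}=\sum_{v_{C\setminus C'}}Q_C\quad\text{if $C'$ is ancestral in $C$}.\tag{3}$$

We call the passage from $C$ to $C'$ a *district step* in the first case and an *ancestral step* in the second. A set is *reachable* if a chain of steps leads to it from $V$. A nonempty connected reachable set is *intrinsic*.

**Proposition 1 (reachable sets).** *Intersections of reachable sets are reachable. If a vertex has both a child and a bidirected neighbor in a reachable set $C$, then it belongs to $C$.*

*Proof:* Intersecting both sets of a step with a fixed set gives a step of the same kind, which proves the first claim. A vertex removed by an ancestral step has no child among the remaining vertices. A vertex removed by a district step has no bidirected neighbor among them. This proves the second claim. □

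## 3 Derivations and Their Cost

A *derivation* of $\psi$ is a finite sequence of functions of the causal model that ends with $\psi$. Each entry is one of the following:

- a real constant or an observed probability $p(v)$;
- the sum or product of two earlier entries;
- the reciprocal of an earlier entry, which is then called a *divisor*.

Every divisor must equal some $p(S(\mathbf b)=s\mid S'(\mathbf b)=s')$. Here $S,S'$ are disjoint, $S'$ may be empty, and $\mathbf b$ is an intervention on an arbitrary edge set $E$. Equalities are required wherever both sides are defined.

The *type* of the divisor is $(S,S',E)$. Thus all cells of a distribution, at all intervention values, have the same type. The *cost* of a derivation is the number of types it uses, and the cost of a query is the least cost of a derivation of it.

This definition covers the usual derivations with reuse of intermediate terms [15, 17], with terms taken from the potential outcomes calculus on $\mathcal G$ or its extended graph. Applying a rule, marginalizing and multiplying cost nothing. Conditioning adds at most one type. Sound rules that involve no division, such as consistency or (1), may be added at no cost. A lower bound on cost therefore bounds the number of conditioning steps in all these systems.

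**Proposition 2 (cost of a kernel).** *If $C$ is reachable, all values of $Q_C$ can be derived at total cost at most $n^2$.*

*Proof:* There is a chain of at most $n$ steps from $V$ to $C$. Ancestral steps are sums. Consider a district step from $J$ to $J'$, and order $J$ topologically. Its initial segments are ancestral, and (2) gives

$$Q_{J'}=\prod_{i\in J'}Q_{J_{\le i}}/Q_{J_{<i}}.$$

This uses at most $n$ types. □

## 4 Coordinates for Potential Outcome Probabilities

For a nonempty connected set $B$, choose an input $x_i$ and a nonzero value $c_i$ for each $i\in B$. The inputs need not agree with each other or with the values. The corresponding *moment* is

$$m_B(x,c)=p\big(V_i(x_i)=c_i\text{ for all }i\in B\big).$$

The next proof perturbs an independence model, an idea used by Evans [2] to find the dimension of hidden variable models.

**Proposition 3 (free moments).** *There is a nonempty open set of moment vectors, each of which comes from a model giving positive probability to every event $S(\mathbf b)=s$.*

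*Proof:* For each index $\mu=(B,x,c)$, fix a bidirected spanning tree of $B$. For each edge $e$ of this tree, include in $H_e$ an independent uniform sign $\sigma_{\mu e}$. Given the hidden variables, draw all potential outcomes independently, with

$$p(V_i(x')=c'\mid H)=\frac1{|\mathfrak X_i|}+\sum_{\mu:\ i\in B,\ x_i=x',\ c_i=c'}\lambda_{\mu i}\prod_{e\ni i}\sigma_{\mu e}\qquad(c'\ne0).$$

The product runs over the tree of $\mu$. For small $\lambda_{\mu i}$ all values, including $0$, have positive probability.

Expand a moment as the expectation of a product of these expressions. In each term, every vertex selects either the constant or an index $\mu$. The expectation vanishes unless each selected $\mu$ is selected by all vertices of its set, since otherwise some sign occurs exactly once.

Put $\lambda_\mu=\prod_{i\in B}\lambda_{\mu i}$. Then $m_\mu$ equals $\lambda_\mu$ plus a polynomial in the $\lambda_\nu$ whose sets are proper subsets of $B$. This triangular map is a homeomorphism, and $(\lambda_\mu)$ ranges over a neighborhood of zero. □

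We may therefore treat the moments as indeterminates of a polynomial ring $R$. Give $m_B$ weight $|B|$, and call the part of highest weight of a polynomial its *top form*.

The *support* $D$ of an event $S(\mathbf b)=s$ consists of $S$ and all vertices with a directed path to $S$ that avoids the intervened edges. It depends only on $S$ and $E$. We have

$$p(S(\mathbf b)=s)=\sum_{v\in\mathfrak X_D:\ v_S=s}p\big(V_i(x_i(v))=v_i\text{ for all }i\in D\big),\tag{4}$$

where $x_i(v)$ takes the assigned values on intervened edges and the values in $v$ on other edges.

For each $i$, take linearly independent symbols $e_i(x,c)$ with $c\neq0$, and put $e_i(x,0)=-\sum_{c\ne0}e_i(x,c)$. Identify a basis tensor $\bigotimes_{i\in D}e_i(x_i,c_i)$ with the product of the corresponding moments over the districts of $D$.

**Proposition 4 (top forms).** *The probability (4) is a polynomial in $R$. In each of its monomials, the sets of the moments are disjoint subsets of $D$. Its top form is*

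$$\tau=\sum_{v:\ v_S=s}\ \bigotimes_{i\in D}e_i(x_i(v),v_i)\ne0.\tag{5}$$

*Each monomial of $\tau$ consists of one moment for each district of $D$.*

*Proof:* In (4), replace each indicator of $V_i(x)=0$ by one minus the indicators of the other values. Expand, and use independence across the districts of each resulting subset of $D$. This gives a polynomial of the stated kind, whose part of weight $|D|$ is (5).

Every vertex of $D\setminus S$ is read by a child in $D$. Hence different $v$ give different input lists $(x_i(v))_{i\in D}$. The summands of (5) are thus nonzero and share no monomial. □

By Propositions 3 and 4, every equality in a derivation is an identity between rational functions of the moments.

We next separate the observable coordinates from the rest, using an unnormalized version of the parameterization of Evans and Richardson [3]. The *head* of an intrinsic set $B$ is $B\setminus\mathrm{pa}(B)$. For each assignment $v$ to $B\cup\mathrm{pa}(B)$ with no zero on the head, put $\theta_B(v)=Q_B(v)$.

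**Proposition 5 (observable coordinates).** *There is a set $\eta$ of moments such that $(\theta,\eta)$ is a system of polynomial coordinates for $R$. If $C$ is reachable, each $Q_C(v)$ is a polynomial in the $\theta_B$ with $B\subseteq C$.*

*Proof:* The top form of $\theta_B(v)$ is

$$\bar\theta_B(v)=\bigotimes_{i\in B}e_i(v_{\mathrm{pa}(i)},v_i).$$

This is a nonzero linear form in the moments of $B$. The remaining terms involve only proper subsets of $B$. Two assignments differ either in an input or in a nonzero head value, so their linear forms share no moment. By induction on $|B|$, we can replace one moment from each form by the corresponding $\theta_B(v)$. Let $\eta$ consist of the moments not replaced.

For the second claim, use induction on $|C|$. If $C$ is disconnected, apply (2). Otherwise let $h$ be a head vertex with $v_h=0$. By (3),

$$Q_C(v)=Q_{C\setminus\{h\}}(v)-\sum_{c\ne0}Q_C(v^{h\to c}),\tag{6}$$

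where $v^{h\to c}$ has $c$ in place of $v_h$. Repeat until no zeros remain on the head. □

## 5 A Lower Bound

The graph $\mathcal G_k$ has binary vertices $Y$, $L_j$, $M_j$, $Z_j$, $A_j$ and $U_{jt}$, for $j,t\in[k]=\{1,\dots,k\}$. Its edges are

$$L_j\to U_{jt}\to M_j\to Z_j\to A_j\to Y,$$

$$A_j\leftrightarrow L_j\leftrightarrow Y,\qquad M_j\leftrightarrow Y,\qquad U_{jt}\leftrightarrow A_t.$$

There are $k^2+4k+1$ vertices. Each treatment lies in a lengthened copy of the napkin graph (see [11, Fig. 3]). The vertex $U_{jt}$ links two copies: it causes treatment $j$ and is confounded with treatment $t$.

Let $\mathbf 1$ set every treatment to $1$. No treatment is an ancestor of another, so natural and observed treatment values coincide. Our query is

$$\psi_k=p\big(Y(\mathbf 1)=1\mid A_1=\dots=A_k=0\big).$$

Write $N=p(Y(\mathbf 1)=1,A=\mathbf 0)$. For $T\subseteq[k]$ define

$$B_T=\{Y\}\cup\{L_j,M_j,A_j:j\notin T\}\cup\{U_{jj'}:j,j'\notin T\},$$

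$$N_T=p\big(Y(\mathbf 1)=1,\ A_j=1\text{ for all }j\notin T\big).$$

Inclusion–exclusion, (4) and (2) give

$$N=\sum_T(-1)^{k-|T|}N_T,\qquad N_T=\sum_v Q_{B_T}(v)\prod_{j\notin T}\Big(Q_{\{Z_j\}}(v)\prod_{t\in T}Q_{\{U_{jt}\}}(v)\Big).\tag{7}$$

The last sum runs over the values of $L_j,M_j,Z_j,U_{j1},\dots,U_{jk}$ for $j\notin T$, with all other coordinates equal to $1$.

**Proposition 6.** *The query $\psi_k$ is identified.*

*Proof:* It suffices to show that the sets in (7) are intrinsic. The sets $B_\emptyset$ and $\{Z_j\}$ are districts of $V$. The set $\{U_{jt}\}$ is a district of the ancestral set $\{L_j,U_{jt}\}$.

Removing $L_t,U_{t1},\dots,U_{tk},M_t$ from $B_\emptyset$ is an ancestral step. The district of $Y$ in what remains is $B_{\{t\}}$. Finally, for nonempty $T$, the set $B_T=\bigcap_{t\in T}B_{\{t\}}$ is connected, and it is reachable by Proposition 1. □

We now show that each term of (7) needs a divisor suited to it. Fix a nonempty $T$, and for $t\in T$ put

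$$K_{T,t}=\{A_t\}\cup\{U_{jt}:j\notin T\}.$$

This set is connected, is contained in $\mathrm{pa}(B_T)$, and determines $T$.

Let $\Lambda_T$ be the linear subspace of moment vectors on which all moments of all the sets $K_{T,t}$, $t\in T$, vanish. Its points need not come from causal models, since we will only evaluate rational identities there. Let $\partial_T$ be the partial derivative with respect to $\theta_{B_T}(1,\dots,1)$ in the coordinates $(\theta,\eta)$.

**Proposition 7.** *Let $C$ be reachable in $\mathcal G_k$. Then $\partial_TQ_C(v)$ vanishes on $\Lambda_T$ unless all of the following hold:*

1. *$B_T\subseteq C$;*
2. *$v$ equals $1$ on $\mathrm{pa}(B_T)$;*
3. *$C$ contains no $A_t$ with $t\in T$.*

*Proof:* If (1) of this list fails, the derivative is identically zero by Proposition 5. So assume $B_T\subseteq C$ and that the second or third condition fails. We use induction on $|C|$.

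Suppose $C$ is connected. By (6), $Q_C(v)$ is a signed sum of one coordinate $\theta_C(v')$ and terms $Q_{C\setminus\{h\}}(v'')$. Here $h$ is in the head of $C$, and $v',v''$ agree with $v$ on $\mathrm{pa}(C)\supseteq\mathrm{pa}(B_T)$. No treatment is in the head, because $Y\in C$. Hence the failing condition also fails for each $(C\setminus\{h\},v'')$, and induction applies. The same failure shows that $\theta_C(v')$ is not the coordinate being differentiated.

Suppose $C$ is disconnected, and let $C'$ be its district containing $B_T$. By (2) and Proposition 5,

$$\partial_TQ_C(v)=Q_{C\setminus C'}(v)\,\partial_TQ_{C'}(v).$$

By induction we may assume that the second condition holds and that $C'$ contains no $A_r$ with $r\in T$. The third condition then fails for $C$, so $A_t\in C\setminus C'$ for some $t\in T$. We apply Proposition 1 three times.

- For $j\notin T$, the vertex $U_{jt}$ has child $M_j$ and neighbor $A_t$ in $C$. Hence $K_{T,t}\subseteq C$.
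- For $r\in T$, we have $L_r\notin C$. Otherwise $A_r$, with child $Y$ and neighbor $L_r$, would lie in $C$. The path $A_r\leftrightarrow L_r\leftrightarrow Y$ would then put it in $C'$.
- For $r\in T$, we have $U_{rt}\notin C$. Otherwise $L_r$, with child $U_{rt}$ and neighbor $Y$, would lie in $C$.

The only bidirected neighbors of $K_{T,t}$ outside it are $L_t$ and the $U_{rt}$ with $r\in T$. So $K_{T,t}$ is a district of $C\setminus C'$, and $Q_{K_{T,t}}(v)$ is a factor of $Q_{C\setminus C'}(v)$. By the second condition $v$ equals $1$ on $K_{T,t}$. This factor is therefore a moment of $K_{T,t}$, and it vanishes on $\Lambda_T$. □

**Corollary 1.** *Every $\partial_Tp(v)$ vanishes on $\Lambda_T$, but $\partial_TN$ does not vanish identically there.*

*Proof:* The first claim is Proposition 7 with $C=V$.

For $C=B_{T'}$, the first condition of that proposition means $T'\subseteq T$ and the third means $T\subseteq T'$. The singleton kernels in (7) have derivative zero. So on $\Lambda_T$ only $N_T$ contributes to $\partial_TN$.

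The head of $B_T$ consists of $Y$ and the $M_j$ with $j\notin T$. All other summation variables in $N_T$ lie in $\mathrm{pa}(B_T)$. By (6), $\partial_TQ_{B_T}(v)$ is zero unless these other variables equal $1$. In that case it is $(-1)^z$, where $z$ is the number of zeros on the head. Writing $m_i(x)=p(V_i(x)=1)$, we obtain on $\Lambda_T$

$$\partial_TN=(-1)^{k-|T|}\prod_{j\notin T}\Big[\big(m_{Z_j}(1)-m_{Z_j}(0)\big)\prod_{t\in T}m_{U_{jt}}(1)\Big].$$

None of these moments is constrained on $\Lambda_T$. □

**Theorem 1.** *Every derivation of $\psi_k$ has cost at least $(2^k-1)/k$.*

*Proof:* Write each divisor as $f/g$, where $f=p(S(\mathbf b)=s,S'(\mathbf b)=s')$ and $g=p(S'(\mathbf b)=s')$. The support $D$ of $f$ depends only on the type. Say that the type *serves* $T$ if some $K_{T,t}$ is a district of $D$. At most $k$ districts of $D$ contain a treatment, and $K_{T,t}$ determines $T$. So a type serves at most $k$ sets.

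If the cost is below $(2^k-1)/k$, some nonempty $T$ is not served. By Proposition 4, each numerator $f$ has a monomial containing no moment of any $K_{T,t}$. It therefore restricts to a nonzero polynomial on $\Lambda_T$. By Corollary 1, we can choose $m^*\in\Lambda_T$ at which $\partial_TN$ and all the finitely many numerators are nonzero.

We claim that every entry $\phi$ of the derivation is regular at $m^*$ and satisfies $\partial_T\phi(m^*)=0$. This holds for constants, and for observed probabilities by Corollary 1. It passes to sums and products. If it holds for a divisor $\phi$, then $g\phi=f$ gives $\phi(m^*)\neq0$. So $1/\phi$ is regular at $m^*$, and its derivative $-\partial_T\phi/\phi^2$ vanishes there.

The claim thus holds for $\psi_k$, and hence for $N=\psi_k\,p(A=\mathbf 0)$. This contradicts $\partial_TN(m^*)\neq0$. □

Dividing by more elaborate expressions, such as determinants of moderate size, does not avoid the bound.

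**Corollary 2.** *Allow as a divisor any nonzero ratio of polynomials in the probabilities $p(S(\mathbf b)=s)$ whose numerator has degree at most $d$. Count divisors once if their numerators differ only by a relabeling of states. Then every derivation of $\psi_k$ has at least $(2^k-1)/(dk)$ divisors.*

*Proof:* Choose a monomial in the top form of each numerator. At most $dk$ of its factors have a set containing a treatment. Say that the divisor serves $T$ if one of these sets is some $K_{T,t}$.

Relabeling binary states sends a moment of $B$ to plus or minus a moment of $B$, up to terms of lower weight. So the monomials can be chosen with the same list of sets throughout each relabeling class. The proof of Theorem 1 now applies. □

## 6 A Matching Upper Bound

We first record the shape of an identified query. Consider an unconditional query $N=p(S(\mathbf a)=s)$ with support $D$. All edges out of treatments are intervened on, so every treatment in $D$ lies in $S$.

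Call a treatment $t\in D$ a *conflict* if some edge from $t$ into its own district of $D$ is assigned a value other than $s_t$. Let $F$ be the set of conflicts. For $T\subseteq F$, let $D_T$ be the support obtained with $S\setminus T$ in place of $S$. Write $D_t=D_{\{t\}}$.

**Proposition 8.** *(a) If $N$ is identified, then:*

- *(i) all edges from one treatment into one district of $D$ carry the same value;*
- *(ii) every conflict is binary;*
- *(iii) for every $T\subseteq F$, every district of $D_T$ is intrinsic.*

*(b) An identified query with $k$ binary treatments in $Y\cup W$ is a ratio of two identified unconditional queries, each with at most $k$ conflicts.*

Condition (i) is the absence of a recanting district [9]. We use the proposition only as a tool and prove it in the Supplement.

Suppose (i) and (ii) hold. Let $N_T$ be the probability, under $\mathbf a$, that $S\setminus F$ takes its values in $s$ and each $t\in F\setminus T$ takes the value other than $s_t$. As in (7),

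$$N=\sum_{T\subseteq F}(-1)^{|F\setminus T|}N_T,\qquad N_T=\sum_v\ \prod_{B\text{ district of }D}Q_{D_T\cap B}(v^B).\tag{8}$$

Here $v$ ranges over the assignments to $D_T$ that agree with the event defining $N_T$. The assignment $v^B$ agrees with $v$, except that each treatment with a child in $B$ receives the value assigned to its edges into $B$. If such a treatment lies in $D_T\cap B$, this is already its value in $v$. Thus (4) does factor into the stated kernels.

Deriving these kernels separately costs at most $2^{|F|}n^3$. They can also be derived together.

**Proposition 9 (shared divisors).** *An identified unconditional query has cost at most $n^3+(n^2+1)\,n^4\,2^{9\sqrt n}$.*

*Proof:* First derive the kernels of the districts of $D$, at cost at most $n^3$. This handles $T=\emptyset$ in (8).

Put $P_t=D\setminus D_t$ for $t\in F$. These sets are pairwise disjoint, because a vertex of $P_t$ reaches $t$, and no other vertex of $S$, along edges that are not intervened on.

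*Reduction to intersections.* Fix a nonempty $T\subseteq F$ and a vertex $b\in D_T$. Let $C_0$ be the district of $b$ in $D$. For $t\in T$, let $B_t$ be the district of $b$ in $D_t$, which is intrinsic by Proposition 8. Put $C=\bigcap_{t\in T}B_t$.

The set $D_T\cap C$ is ancestral in $C$. Indeed, let $i\in C$ be a parent of a vertex of $D_T$. If $i$ is not a treatment, then $i\in D_T$. If it is a treatment, then it lies in $S\setminus\{t\}$ for every $t\in T$, so again $i\in D_T$.

As $b$ varies over $D_T\cap C_0$, the sets $D_T\cap C$ partition $D_T\cap C_0$, and no bidirected edge joins different parts. By (2) and (3), it therefore suffices to derive $Q_C$ for every $T$ and $b$.

*A greedy order.* Order $T$ as $t_1,t_2,\dots$ and put $C_j=C_{j-1}\cap B_{t_j}$. At each stage choose the unused treatment that removes the most vertices. The last set is $C$. For $t=t_{j+1}$ and $0\le i\le j$,

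$$|C_i\setminus B_t|\le\frac n{i+1}.\tag{9}$$

To see this, note that $t$ was available at each of the first $i+1$ stages. Each of these stages therefore removed at least $|C_i\setminus B_t|$ vertices.

For each pair $(b,t)$, fix a chain $V=\Gamma_0\supset\Gamma_1\supset\dots\supset B_t$ of at most $n$ steps, independently of $T$. For $t=t_{j+1}$, intersecting this chain with $C_j$ gives a chain from $C_j$ to $C_{j+1}$. Carry out its ancestral steps by summation. At a district step use

$$Q_{\Gamma_\alpha\cap C_j}=Q_{\Gamma_{\alpha-1}\cap C_j}\Big/\prod_KQ_K,$$

where $K$ runs over the districts of $(\Gamma_{\alpha-1}\setminus\Gamma_\alpha)\cap C_j$. Each such $K$ is a district of the reachable set $\Gamma_{\alpha-1}\cap C_j$, so it is intrinsic.

Let $\mathcal K$ be the family of all sets $K$ that arise, over all $T,b,j,\alpha$. Derive each $Q_K$ directly by Proposition 2. The total cost is at most $n^3+(n^2+1)|\mathcal K|$. It remains to bound $|\mathcal K|$.

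*Encoding a divisor.* Let $K$ arise from $T,b,j,\alpha$, put $t=t_{j+1}$, and choose $u\in K$. For $0\le i\le j$, let $X_i$ be the district of $u$ in $C_i\setminus B_t$. The set $X_0$ is determined by $(b,t,u)$. The set $K$ is the district of $u$ in $X_j\cap(\Gamma_{\alpha-1}\setminus\Gamma_\alpha)$.

For $i\le i'\le j$, we claim that

$$X_{i'}\text{ is the district of $u$ in }X_i\setminus(P_{t_{i+1}}\cup\dots\cup P_{t_{i'}}).\tag{10}$$

The set $X_{i'}$ is connected, lies in $X_i$ and avoids the removed sets, so it is contained in that district. Conversely, for $i<l\le i'$, that district is a connected subset of $D_{t_l}$ containing the vertex $u\in B_{t_l}$. It therefore lies in $B_{t_l}$. Hence it lies in $C_{i'}\setminus B_t$, and so in $X_{i'}$.

Since the $P_t$ are disjoint, each one that meets $X_i$ can be named by one vertex of $X_i$. By (10), $X_{i'}$ is determined by $u$, $X_i$ and a subset of $X_i$ of size at most $i'-i$.

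Apply this at the checkpoints $i_h=\min(2^h-1,j)$ for $h\ge0$. As long as $i_h<j$, inequality (9) gives $|X_{i_h}|\le n/2^h$, and $i_{h+1}-i_h\le2^h$. Once $i_h=j$, use the empty subset. It follows that

$$|\mathcal K|\le n^4\prod_{h\ge0}\beta_h,$$

where $n^4$ counts the choices of $(b,t,\alpha,u)$, and $\beta_h$ is the number of subsets of size at most $2^h$ of a set of size $\lfloor n/2^h\rfloor$.

*Counting.* Put $y_h=\sqrt n/2^h$. When $y_h<1$, we use $\log_2\beta_h\le n/2^h=\sqrt n\,y_h$. These terms sum to at most $2\sqrt n$.

When $y_h\ge1$, we use the binomial bound $\beta_h\le(ey_h^2)^{2^h}$. Let $y\in[1,2)$ be the least such $y_h$. The logarithms of these terms sum to at most

$$\sqrt n\sum_{l\ge0}\frac{\log_2e+2\log_2y+2l}{y\,2^l}=\sqrt n\ \frac{2\log_2e+4+4\log_2y}{y}\le7\sqrt n,$$

since $2\log_2e+4<7$ and $4\log_2y\le6(y-1)$. Thus $|\mathcal K|\le n^42^{9\sqrt n}$. □

**Theorem 2.** *An identified query on $n$ variables, with $k$ binary treatments in $Y\cup W$, has cost at most*

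$$\min\big\{2^{k+1}n^3+1,\ \ 7n^6\,2^{9\sqrt n}\big\}.$$

*Proof:* Write the query as a ratio by Proposition 8(b). Derive its numerator and denominator either from (8) and Proposition 2, or by Proposition 9. The last division adds one type. □

**Theorem 3.** *For $n\ge6$, the largest cost of an identified query on $n$ variables lies between $2^{\sqrt n-4}/\sqrt n$ and $7n^62^{9\sqrt n}$. The lower bound holds with all variables binary.*

*Proof:* The upper bound is Theorem 2. For the lower bound, take $k=\lfloor\sqrt{n+3}\rfloor-2$ and add isolated vertices to $\mathcal G_k$ until it has $n$ vertices. The proof of Theorem 1 is unchanged. Finally, $k\ge1$ and $\sqrt n-3\le k\le\sqrt n$. □

The graph $\mathcal G_k$ shows where the cost comes from. The marginal probability $p(Y(\mathbf 1)=1)$ is a value of one intrinsic kernel, so it costs at most $n^2$. Conditioning on $r$ treatments costs at most $2^{r+1}n^3+1$. Conditioning on all of them costs at least $(2^k-1)/k$. If any treatment is given a third state, Proposition 8(a) shows that the last query is no longer identified.

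## 7 Conclusion

The polynomial number of divisors in the algorithm of [6] extends to identified queries that mention the natural values of $O(\log n)$ binary treatments. It does not extend to all queries that the calculus can express. The worst case is $2^{\Theta(\sqrt n)}$, and the lower bound survives the addition of any sound rules that do not divide.

The bounds concern divisors in exact formulas. They do not bound statistical error, and the derivation in Proposition 9 may still add exponentially many terms. The best constant in the exponent lies between $1$ and $9$ and remains open.

## References

1. J. D. Correa, S. Lee and E. Bareinboim. Nested counterfactual identification from arbitrary surrogate experiments. *NeurIPS*, 2021.
2. R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics* 46, 2018.
3. R. J. Evans and T. S. Richardson. Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli* 25, 2019.
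4. Y. Kivva, A. Novik and N. Kiyavash. On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916, 2026.
5. I. Lodato, S. Hiranandani and A. V. Iyer. On the trajectories of the ID algorithm. arXiv:2611.25877, 2026.
6. D. Malinsky, I. Shpitser and T. Richardson. A potential outcomes calculus for identifying conditional path-specific effects. *AISTATS*, 2019.
7. M. W. Park and S. Lee. Counterfactual identification under Markov equivalence. arXiv:2612.36892, 2026.
8. J. M. Robins and T. S. Richardson. Alternative graphical causal models and the identification of direct effects. In *Causality and Psychopathology*, 2010.
9. I. Shpitser. Counterfactual graphical models for longitudinal mediation analysis with unobserved confounding. *Cognitive Science* 37, 2013.
10. I. Shpitser and J. Pearl. Identification of conditional interventional distributions. *UAI*, 2006.
11. I. Shpitser and J. Pearl. Effects of treatment on the treated: identification and generalization. *UAI*, 2009.
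12. I. Shpitser, T. S. Richardson and J. M. Robins. Multivariate counterfactual systems and causal graphical models. arXiv:2008.06017, 2020.
13. I. Shpitser and E. Tchetgen Tchetgen. Causal inference with a graphical hierarchy of interventions. *Annals of Statistics* 44, 2016.
14. J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. *UAI*, 2002.
15. S. Tikka. Validating identifying functionals across causal diagrams. arXiv:2612.07232, 2026.
16. S. Tikka, A. Hyttinen and J. Karvanen. Identifying causal effects via context-specific independence relations. *NeurIPS*, 2019.
17. S. Tikka, A. Hyttinen and J. Karvanen. Causal effect identification from multiple incomplete data sources: a general search-based approach. *Journal of Statistical Software* 99, 2021.
18. R. T. Witter, Á. Parafita, T. Garriga, M. Muschalik, F. Fumagalli, A. Brando and L. Rosenblatt. Exactly computing do-Shapley values. arXiv:2602.07203, 2026.
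19. J. Zhang and E. Bareinboim. Fairness in decision-making: the causal explanation formula. *AAAI*, 2018.

## Supplement: Proof of Proposition 8

An identified rational function of the moments does not depend on $\eta$. Indeed, the open set of Proposition 3 contains a box in the coordinates $(\theta,\eta)$, and $p(V)$ depends only on $\theta$ by Proposition 5. Conversely, every polynomial in $\theta$ is identified, by Proposition 2.

For a vertex $i$, let $\deg_i$ denote degree in the moments whose sets contain $i$.

### Part (a)

We have $N\in\mathbb R[\theta]$. The top forms $\bar\theta$ are linearly independent linear forms, and hence algebraically independent. So the top form of any nonzero element of $\mathbb R[\theta]$ lies in $\mathbb R[\bar\theta]$. Each $\bar\theta$ is homogeneous for every $\deg_i$. Hence each part of that top form with a given multidegree $(\deg_i)_{i\in V}$ also lies in $\mathbb R[\bar\theta]$.

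**Claim.** *Suppose a top form $\tau$ as in (5) lies in $\mathbb R[\bar\theta]$. Fix a summand $v$ and a district $B$ of the support. Then $B$ is intrinsic, and the inputs $x_i(v)$, $i\in B$, are restrictions of one assignment $z$ to $\mathrm{pa}(B)$. Moreover, each $i\in B\cap\mathrm{pa}(B)$ is binary or satisfies $v_i=z_i$.*

*Proof:* Set every moment to zero except those of the districts of the support with inputs $x_i(v)$. This substitution sends each $\bar\theta$ to itself or to zero, so it preserves $\mathbb R[\bar\theta]$. It sends $\tau$ to the product of the nonzero linear forms

$$\ell_B=\bigotimes_{i\in B}e_i(x_i(v),v_i).$$

The $\bar\theta$ extend to a basis of all linear forms. So any factor of a nonzero element of $\mathbb R[\bar\theta]$ lies in $\mathbb R[\bar\theta]$. Thus $\ell_B$ is a linear combination of forms $\bar\theta_B(z)$ that have the same inputs as $\ell_B$. This proves the first two assertions.

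All these $z$ agree on $\mathrm{pa}(B)$. For $i\in B\cap\mathrm{pa}(B)$, every form in the combination therefore has $e_i(x_i(v),z_i)$ as its $i$th tensor factor. So $e_i(x_i(v),v_i)$ is proportional to $e_i(x_i(v),z_i)$. If $|\mathfrak X_i|\ge3$, this forces $v_i=z_i$. □

Applied to $N$, the Claim gives (i) and (ii), so (8) holds.

Call $T$ *bad* if some district of $D_T$ is not intrinsic. If $T$ is not bad, then $N_T\in\mathbb R[\theta]$ by (8), (2) and Proposition 5. Hence the signed sum of the $N_T$ over bad $T$ lies in $\mathbb R[\theta]$.

The sets $D_T$ are distinct, since $D_T\cap F=F\setminus T$. So the top forms of the $N_T$ have distinct multidegrees. If some $T$ is bad, choose one with $|D_T|$ largest. Up to sign, the top form of $N_T$ is then a part of fixed multidegree of the top form of the signed sum. It therefore lies in $\mathbb R[\bar\theta]$, and the Claim shows that $T$ is not bad. This contradiction proves (iii). □

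### Part (b)

Make each $i\in W\setminus A$ a treatment by assigning $w_i$ to all its outgoing edges. By induction along a topological order, this changes neither the event $W(\mathbf a)=w$ nor the responses on that event. The new treatments cannot be conflicts.

Let $D$ be the support for $S=Y\cup W$. Let $\mathcal G^*$ be the graph induced on $D$, with the intervened edges deleted. Responses in different components of $\mathcal G^*$ are independent, where components use both directed and bidirected edges. We may therefore delete from $W$ all vertices in components that do not meet $Y$. This corresponds to the use of Rule 2 in [6, 10].

Now every component meets $Y$. Write $\psi=N/N^\circ$, where $N$ is the joint probability and $N^\circ$ is the probability of the conditioning event.

We show that $N$ and $N^\circ$ are coprime in $R$. Suppose $N=fg$ and $N^\circ=fg^\circ$ with $f$ nonconstant. By Proposition 4, both probabilities have $\deg_i\le1$ for all $i$, and $\deg_i=0$ outside $D$. Let $X=\{i:\deg_if=1\}$, a nonempty subset of $D$. Then $f$ involves only moments of subsets of $X$, while $g$ and $g^\circ$ involve only moments of sets disjoint from $X$.

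Every district of $D$ has a moment that occurs in $N$, and hence in $f$ or $g$. So no bidirected edge joins $X$ to $D\setminus X$.

Now restrict to models without confounding, which are specified by one conditional probability table per vertex. There $f$ depends only on the tables in $X$, while $g$, $g^\circ$ and $\psi=g/g^\circ$ depend only on the other tables. If all vertices ignore their inputs, then $\psi=\prod_{i\in Y}p(V_i=y_i)$. Hence $X\cap Y=\emptyset$.

Let $i\to j$ be an edge of $\mathcal G^*$, so that $i\notin W$. Follow a directed path of $\mathcal G^*$ from $j$ to its first vertex $l$ in $S$, allowing $l=j$. Mark one value of each vertex on $i\to j\to\dots\to l$, using the queried value for vertices in $S$. Choose the tables as follows.

- Vertex $i$ ignores its inputs and takes its marked value with probability $\alpha$.
- Vertex $j$ takes its marked value with probability $\beta$ if $i$ does, and with probability $\gamma$ otherwise.
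- Each later vertex on the path takes its marked value exactly when its predecessor does.
- All other vertices are uniform and ignore their inputs.

If $i\notin S$, then $N$ is a positive constant times $\alpha\beta+(1-\alpha)\gamma$. This is not a function of $\alpha$ times a function of $(\beta,\gamma)$. So $i$ and $j$ are both in $X$ or both outside it.

If $i\in Y$, then $\psi$ is a positive constant times $\alpha\beta$ when $l\in Y$, and a positive constant times $\alpha\beta/(\alpha\beta+(1-\alpha)\gamma)$ when $l\in W$. It depends on $\beta$, so $j\notin X$. Also $i\notin X$.

Thus $X$ is a nonempty union of components of $\mathcal G^*$ that avoids $Y$, which is impossible. So $N$ and $N^\circ$ are coprime.

Finally, let $\partial$ be the derivative with respect to any coordinate in $\eta$. Since $\psi$ is identified, $N^\circ\,\partial N=N\,\partial N^\circ$. By coprimality $N$ divides $\partial N$, and comparing degrees gives $\partial N=0$. Then $\partial N^\circ=0$ as well. So both probabilities lie in $\mathbb R[\theta]$ and are identified. By part (a) their conflicts are binary, and they lie among the original treatments in $Y\cup W$. Each probability therefore has at most $k$ conflicts. □
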